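\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\begin{document}

\title{A Short Proof of Aggregation for\\ Weight-Balanced Anisotropic Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We revisit a swarm in $\mathbb R^n$ with linear
attraction, Gaussian repulsion, and a nonnegative coupling matrix that is
connected and weight-balanced but need not be symmetric. P.~K.~U.~Swarm
showed that its members eventually stay in an explicit region around their
center. We prove this by using one quadratic identity twice, without
computing the motion of the center or assuming that collisions are absent.
The argument also covers arbitrary bounded repulsion. It shows that the
original radius can be divided by any positive factor smaller than
$2\sqrt2$, and a two-agent example shows that the factor $2\sqrt2$ fails.

\section{Introduction}

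Birds, fish and bacteria travel in groups that hold together without a
leader, and engineers would like teams of robots to do the same. A first
question about any model of such a group is how large the group can be in
the long run.

Gazi and Passino \cite{GP} bounded the size of a swarm in which all pairs
interact equally. Chu, Wang and Chen \cite{CWC} allowed unequal symmetric
weights. The Peking University group writing as P.~K.~U.~Swarm \cite{PKU}
then weakened symmetry to weight balance, under which the center may drift.
Their proof, which reappears in \cite{PKU2}, computes this drift and
estimates its contribution to a Lyapunov function. It then locates the state
among the eigenspaces of a Kronecker product, using the theory of
irreducible matrices and the assumption that agents do not collide.

The shortest other route known to us passes through consensus theory.
Olfati-Saber and Murray \cite{OM} proved that the linear part of the model
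contracts disagreement exponentially. One can project the equation onto the
disagreement subspace, regard the repulsion as a bounded input, and combine
their theorem with variation of constants. Kia et al.\ \cite{Kia} give an
account of this kind of input-to-state analysis.

Here we keep the quadratic Lyapunov function of \cite{PKU,OM} and reduce the
rest of the proof to the spectral theorem and two uses of one identity. The
first use is the symmetrization of a balanced Laplacian, as in \cite{OM}.
The second is the familiar absorption of an input by completing a square.
These devices, and the orthogonality of a common drift to the disagreement
vector, are standard. Our contribution is the shorter argument, together
with the best constant in the theorem of \cite{PKU}.

Section 2 fixes the model and Section 3 contains the proof. Section 4 treats
more general forces. Section 5 determines the best constant, and Section 6
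concludes.

\section{Anisotropic Swarms}

The positions $x^1,\dots,x^N\in\mathbb R^n$ of $N\ge2$ agents evolve by
\begin{equation}
\dot x^i=\sum_{j=1}^N w_{ij}f(x^i-x^j),\qquad i=1,\dots,N,
\label{model}
\end{equation}
where, for constants $b>a>0$ and $c>0$,
\begin{equation}
f(y)=-ay+by\exp(-\|y\|^2/c).
\label{force}
\end{equation}
Norms and inner products are Euclidean. The derivative of $s\exp(-s^2/c)$
has the sign of $1-2s^2/c$, so
\begin{equation}
\|f(y)+ay\|\le B\quad\text{for all }y,
\label{bounded}
\end{equation}
with $B=b\sqrt{c/2}\,\exp(-1/2)$. Since $f$ is smooth and grows at most
linearly, solutions are unique and exist for all time.

Throughout the paper, $W=[w_{ij}]$ satisfies the hypotheses of
\cite[Theorem 1]{PKU}. Its entries are nonnegative and its diagonal is zero.
The matrix $W+W^T$ is irreducible, which means that the graph joining $i$
and $j$ when $w_{ij}+w_{ji}>0$ is connected. Finally, $W$ is
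\emph{weight-balanced}:
\begin{equation}
d_i:=\sum_j w_{ij}=\sum_j w_{ji}\qquad\text{for every }i.
\label{balance}
\end{equation}
Put $M=\sum_i d_i$ and $L=\operatorname{diag}(d_1,\dots,d_N)-W$, and let
$\lambda_2$ be the second smallest eigenvalue of $L+L^T$.

\section{Main Results}

We measure the swarm by
\[
S=\sum_i\|e^i\|^2,\qquad\text{where}\quad e^i=x^i-\bar x,\quad
\bar x=\frac1N\sum_i x^i .
\]
The last assertion of the following theorem is \cite[Theorem 1]{PKU}.

\medskip
\noindent\textbf{Theorem 1}: Let $W$ be as in Section 2. Then $\lambda_2>0$.
Set $r_i=2Bd_i/(a\lambda_2)$ and $R=(\sum_i r_i^2)^{1/2}$. Every solution of
\eqref{model}--\eqref{force} satisfies
\begin{equation}
S(t)\le R^2+\bigl(S(0)-R^2\bigr)\exp(-a\lambda_2t/2),\qquad t\ge0.
\label{decay}
\end{equation}
In particular, from some finite time onward it lies in
\[
\Omega=\{x:S\le\rho^2\},\qquad
\rho=\frac{4BM}{a\lambda_2}=\frac{2bM\sqrt{2c}\,\exp(-1/2)}{a\lambda_2}.
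\]

\begin{proof}
We use the identity
\begin{equation}
2p(p-q)=p^2-q^2+(p-q)^2.
\label{identity}
\end{equation}
For $v\in\mathbb R^N$, balance gives $\sum_{i,j}w_{ij}(v_i^2-v_j^2)=0$, so
\[
v^T(L+L^T)v=2\sum_{i,j}w_{ij}v_i(v_i-v_j)=\sum_{i,j}w_{ij}(v_i-v_j)^2 .
\]
This form is nonnegative, and by connectedness it vanishes exactly on the
constant vectors. The spectral theorem for the symmetric matrix $L+L^T$
therefore gives $\lambda_2>0$ and
\begin{equation}
2\sum_{i,j}w_{ij}v_i(v_i-v_j)\ge\lambda_2\sum_i v_i^2
\qquad\text{whenever }\sum_i v_i=0.
\label{gap}
\end{equation}

Since $\sum_i e^i=0$, inequality \eqref{gap} applies in each of the $n$
coordinates of $(e^1,\dots,e^N)$, and also
$\sum_i\langle e^i,\dot{\bar x}\rangle=0$. Hence
\begin{align*}
\dot S&=2\sum_i\langle e^i,\dot x^i\rangle
       =2\sum_{i,j}w_{ij}\langle e^i,f(e^i-e^j)\rangle\\
&\le-2a\sum_{i,j}w_{ij}\langle e^i,e^i-e^j\rangle+2B\sum_i d_i\|e^i\|
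   &&\text{by \eqref{bounded}}\\
&\le-a\lambda_2\sum_i\|e^i\|\bigl(\|e^i\|-r_i\bigr)
   &&\text{by \eqref{gap}}\\
&\le-\tfrac12a\lambda_2\,(S-R^2)
   &&\text{by \eqref{identity}.}
\end{align*}
Thus $(S-R^2)\exp(a\lambda_2t/2)$ is nonincreasing, which is \eqref{decay}.
As $R\le\sum_i r_i=\rho/2<\rho$, the right side of \eqref{decay} is less
than $\rho^2$ for all large $t$.
\end{proof}

\noindent\textbf{Remark 1}: The relation $\sum_i e^i=0$ replaces two parts
of the proof in \cite{PKU}. The drift term estimated there is exactly zero.
Also, $e$ is automatically orthogonal to the kernel, so neither the
eigenspaces of a Kronecker product nor a hypothesis on collisions is needed.

\medskip
\noindent\textbf{Remark 2}: With $B=0$, the calculation above is the proof
of the linear decay theorem of \cite{OM}. The consensus route, when written
in full, performs that calculation first and then adds a projected equation,
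a matrix exponential and a convolution estimate. It reaches the same
limiting radius $R$. Here the second use of \eqref{identity} replaces those
additional steps.

\medskip
\noindent\textbf{Remark 3}: The right side of \eqref{decay} is a convex
combination of $R^2$ and $S(0)$, so a solution cannot leave $\Omega$. One
that starts outside $\Omega$ arrives no later than time
\[
\frac{2}{a\lambda_2}\,\ln\frac{S(0)-R^2}{\rho^2-R^2}.
\]

\section{Extensions}

The Gaussian entered the estimate only through \eqref{bounded}. We can
therefore change $f$, and also add external forces:
\begin{equation}
\dot x^i=\sum_j w_{ij}f(x^i-x^j)+u^i(t).
\label{forced}
\end{equation}

\noindent\textbf{Assumption 1}. The map $f:\mathbb R^n\to\mathbb R^n$
satisfies \eqref{bounded} for some $a,B>0$.

\medskip
\noindent\textbf{Assumption 2}. There are constants $U_i\ge0$ with
$\|u^i(t)\|\le U_i$ for all $t\ge0$.

\medskip
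Since $f$ may now be discontinuous, a solution means a locally absolutely
continuous function on $[0,\infty)$ that satisfies \eqref{forced} almost
everywhere. We make no claim about existence in this generality.

\medskip
\noindent\textbf{Theorem 2}: Let $W$ be as in Section 2, and let
Assumptions 1 and 2 hold. Every solution of \eqref{forced} satisfies
\eqref{decay} with $r_i=2(Bd_i+U_i)/(a\lambda_2)$ and $R^2=\sum_i r_i^2$.
From some finite time onward it lies in
\[
\Omega^*=\{x:S\le\rho_*^2\},\qquad
\rho_*=\frac{4\bigl(BM+\sum_iU_i\bigr)}{a\lambda_2}.
\]

\begin{proof}
The external forces add at most $2\sum_iU_i\|e^i\|$ to $\dot S$. The
estimate of $\dot S$ in Theorem 1 therefore holds almost everywhere with
$Bd_i+U_i$ in place of $Bd_i$. The locally absolutely continuous function
$(S-R^2)\exp(a\lambda_2t/2)$ is again nonincreasing, and
$R\le\sum_i r_i=\rho_*/2<\rho_*$.
\end{proof}

\noindent\textbf{Remark 4}: Take $u^i=0$ and $f(y)=-y(a-f_r(\|y\|))$ with
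$0\le f_r(s)\le b/s$ for $s>0$, a class due to Gazi and Passino \cite{GP2}.
Then we may take $B=b$, and we recover \cite[Theorem 2]{PKU}, with balance
understood there as a standing hypothesis. Taking $u^i$ to be the force
exerted by an environmental profile with bounded gradient recovers
\cite[Theorems 2 and 5]{PKU2}.

\section{An Extremal Example}

It was observed in \cite{PKU} that $\rho$ is conservative. A swarm of two
agents shows exactly how far its numerical constant can be lowered.

\medskip
\noindent\textbf{Theorem 3}: Let $\kappa>0$. The last assertion of Theorem 1
holds with $\kappa\rho$ in place of $\rho$, for all swarms of Section 2, if
and only if $\kappa>1/(2\sqrt2)$.

\begin{proof}
Row $i$ and column $i$ of $W$ each sum to $d_i$ and share only the entry
$w_{ii}=0$, so $2d_i\le M$. Hence $\sum_i d_i^2\le M^2/2$, that is,
$R\le\rho/(2\sqrt2)$. Sufficiency now follows from \eqref{decay}.

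For necessity take $N=2$, $n=1$, $w_{12}=w_{21}=1$ and $b=a\exp(1/2)$, and
put $\delta=\sqrt{c/2}$. Then $M=2$, $\lambda_2=4$, $B=a\delta$ and
$\rho=2\delta$. The separation $y=x^1-x^2$ obeys $\dot y=2f(y)$, and
$f(\delta)=0$. If $y(0)>\delta$, uniqueness gives $y(t)>\delta$ for all $t$.
Thus $S=y^2/2>\delta^2/2=\rho^2/8$ at all times.
\end{proof}

\noindent\textbf{Remark 5}: In this example $\dot S<0$ whenever $S>R^2$, yet
the solution never reaches $\{S\le R^2\}$. Strict decrease outside a region,
which is the last step in \cite{PKU}, thus does not by itself give entry in
finite time. In Theorem 1 the margin $R<\rho$ supplies it.

\medskip
\noindent\textbf{Remark 6}: Theorem 3 concerns the constant that is valid
for all swarms at once. Particular swarms can do much better. For instance,
$R=\rho/(2\sqrt N)$ when all the $d_i$ are equal.

\section{Conclusions}

For connected, weight-balanced coupling with linear attraction and bounded
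repulsion, aggregation follows from a single linear differential inequality
for the sum of squared distances to the center. This inequality gives both
theorems of \cite{PKU} and an explicit entry time. Together with a two-agent
example, it also identifies the best constant in the radius for the Gaussian
model.

\begin{thebibliography}{9}

\bibitem{GP} V. Gazi and K. M. Passino, ``Stability analysis of swarms,''
\emph{IEEE Trans. Automat. Contr.}, vol. 48, pp. 692--697, 2003.

\bibitem{CWC} T. Chu, L. Wang, and T. Chen, ``Self-organized motion in
anisotropic swarms,'' \emph{J. Contr. Theory Appl.}, vol. 1, pp. 77--81,
2003.

\bibitem{PKU} P. K. U. Swarm, ``Swarming behavior of multi-agent systems,''
arXiv:math/0405405, 2004.

\bibitem{PKU2} P. K. U. Swarm, ``Aggregation of foraging swarms,''
arXiv:q-bio/0406028, 2004.

\bibitem{OM} R. Olfati-Saber and R. M. Murray, ``Consensus problems in
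networks of agents with switching topology and time-delays,'' \emph{IEEE
Trans. Automat. Contr.}, vol. 49, pp. 1520--1533, 2004.

\bibitem{Kia} S. S. Kia, B. Van Scoy, J. Cort\'es, R. A. Freeman, K. M.
Lynch, and S. Mart\'inez, ``Tutorial on dynamic average consensus: the
problem, its applications, and the algorithms,'' arXiv:1803.04628, 2018.

\bibitem{GP2} V. Gazi and K. M. Passino, ``A class of attraction/repulsion
functions for stable swarm aggregations,'' in \emph{Proc. IEEE Conf.
Decision Contr.}, Las Vegas, pp. 2842--2847, 2002.

\end{thebibliography}

\end{document}
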